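\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Which plants make selector control optimal under all constraint limits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon optimal control of discrete-time, single-input systems with upper limits on the input and the outputs. The bang-ride policy, which a min selector implements, applies the largest feasible input at each step. For differentiable problems whose outputs have positive feedthrough and are unbounded below in the input, we prove that this policy is globally optimal under all time-varying limits if and only if the linearization along every trajectory passes a pulse test. Neither the dynamics nor the cost has to be monotone. For linear time-invariant problems, the test is a single experiment. Under a condition on the realization, that experiment also decides optimality from all initial states, over all horizons up to a given one, under any fixed constant limits. The sufficient conditions of Taghavian, Drummond and Johansson are two particular ways of passing the test. We derive sharp optimality conditions for two nonlinear battery charging problems.
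\end{abstract}

\section{INTRODUCTION}

Many control tasks ask for as much throughput as the safety limits permit. A battery should be charged quickly without excessive current or voltage, and a reactor should be fed quickly without overloading its cooling system. An optimal controller may have to plan ahead in such tasks, since a large input now can force small inputs later. Planning requires a model, online computation, and a forecast of how the limits will change.

Selector control does without planning~\cite{AH}. Each constraint has its own loop, each loop proposes an input, and the smallest proposal is applied. With ideal loops this gives the largest input that is feasible at the current step, which is called the \emph{bang-ride} policy. It is therefore useful to know exactly which plants can be operated in this way at no loss.

The closest work is that of Taghavian, Drummond and Johansson~\cite{TDJ}, who consider monotone systems~\cite{AS} with monotone costs and constant limits. They show that the bang-ride policy is optimal if the outputs decrease with the state~\cite[Theorem~1]{TDJ}, or if the problem is linear with concave step responses~\cite[Theorem~3]{TDJ}. Both conditions are sufficient only. They also give an exact condition for a single linear instance~\cite[Theorem~2]{TDJ}. It depends on the sequence of active constraints, so it must be checked again when the initial state or the limits change. In continuous time, Drummond \emph{et al.}~\cite{DCHCG} derive a necessary condition from monotonicity. Shi \emph{et al.}~\cite{Shi} use the maximum principle to give conditions under which an optimal input is the largest feasible one, and relate them to external positivity of the costate dynamics. These works do not characterize the plants for which the policy is always optimal.

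\subsection{Contributions}

We give such a characterization for discrete-time, single-input systems that are differentiable and whose outputs have positive feedthrough and are unbounded below in the input. It rests on the following test. Add a small pulse to the input, and afterwards use the bang-ride policy to keep every constrained signal at or below its unperturbed value. The test is passed if the objective has not decreased to first order.

For nonlinear systems, the bang-ride policy is globally optimal under given limits, and under every time-varying tightening of them, if and only if the test is passed wherever a feasible trajectory has slack (Theorem~\ref{thm:nonlinear}). The dynamics and the cost need not be monotone, and the outputs may increase with the state.

For linear time-invariant problems, one pulse experiment decides optimality for all initial states and all time-varying limits (Theorem~\ref{thm:linear}). It can be computed from the step responses. For the class of monotone costs, it gives the exact replacement for concavity. Concavity bounds each impulse response sample by the preceding one. The exact condition bounds it by a weighted sum of all preceding samples, with common non-negative weights whose total is at most one (Corollary~\ref{cor:monotone}).

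The linear test remains necessary when the limits are constant and only the initial state and the horizon vary (Theorem~\ref{thm:constant}). This needs a condition on the realization, which holds for rapidly sampled plants with positive feedthrough. If the initial state is restricted to a box, the question becomes coNP-hard (Proposition~\ref{prop:hard}). When a linear plant fails the test, the same experiment bounds the loss against non-negative inputs (Proposition~\ref{prop:loss}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:policies} defines the policy and the test. The characterizations are proved in Section~\ref{sec:optimality}. Section~\ref{sec:failure} treats plants that fail the test, Section~\ref{sec:application} applies the results to battery charging, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}

We write $y_{i,t}$ for component $i$ of the vector $y_t$. Vector inequalities, including strict ones, hold in every component. The words increasing and decreasing are used in the weak sense. The convolution of two sequences is $(a*b)_t=\sum_{j=0}^t a_jb_{t-j}$, and $a^+=\max\{a,0\}$.

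\section{CONSTRAINED OPTIMAL CONTROL PROBLEMS}\label{sec:problem}

The plant is
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}$ and $y_t\in\mathbb{R}^{p+1}$. The outputs are numbered $0,1,\dots,p$. We take $h_0(x,u)=u$, so that the input limit is one of the output limits. A \emph{profile} is a sequence $r=(r_0,\dots,r_{t_f})$ of limits $r_t\in\mathbb{R}^{p+1}$. Given $x_0$ and $r$, the problem is
\begin{equation}\label{eq:problem}
\begin{array}{rl}
\underset{u}{\text{maximize}} & J(u)=\sum_{t=0}^{t_f}L(x_t,u_t)\\[2pt]
\text{subject to} & (\ref{eq:system})\text{ and }y_t\le r_t,\quad 0\le t\le t_f.
\end{array}
\end{equation}
As in~\cite{TDJ}, we call $J$ the cost although it is maximized. Constant profiles give the problem of~\cite{TDJ}. Other profiles describe changing limits or measured additive output disturbances. Two assumptions are in force throughout.

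\begin{assumption}[differentiability]\label{ass:diff}
The functions $f$, $h$ and $L$ are differentiable on $\mathbb{R}^n\times\mathbb{R}$.
\end{assumption}

\begin{assumption}[positive feedthrough]\label{ass:feed}
For each $i$, we have $\partial h_i/\partial u>0$ everywhere, and $h_i(x,u)\to-\infty$ as $u\to-\infty$ for every $x$.
\end{assumption}

The second part of Assumption~\ref{ass:feed} ensures that a feasible input exists in every state. We do not assume that the maximum in (\ref{eq:problem}) is attained. There is no lower bound on the input, but an optimal input that satisfies such a bound stays optimal when the bound is imposed.

\subsection{Related problems}

The bang-ride policy is a greedy algorithm whose variables are ordered by time. Optimality of greedy algorithms for all right-hand sides is a classical subject. Magazine, Nemhauser and Trotter~\cite{MNT} give a recursive exact test for a class of knapsack problems, and Theorem~\ref{thm:linear} is similar in spirit. Faigle, Hoffman and Kern~\cite{FHK} treat packing programs with box constraints through forbidden submatrices. Their algorithm takes all constraints into account when it fixes a variable, whereas a selector sees only the current ones. Proposition~\ref{prop:loss} finds coordinates in which the feasible set has a greatest element. The sign pattern behind it is familiar from the theory of Cottle and Veinott~\cite{CV}.

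\section{BANG-RIDE POLICIES AND PULSES}\label{sec:policies}

\subsection{The closed-loop policy}

For a state $x$ and a limit $\rho\in\mathbb{R}^{p+1}$, let
$$
K(x,\rho)=\max\{u\in\mathbb{R}\mid h(x,u)\le\rho\}.
$$
This is the smallest of the upper bounds on $u$ imposed by the individual constraints, so a min selector computes it. The bang-ride policy is
\begin{equation}\label{eq:br}
u^{br}_t=K(x_t,r_t).
\end{equation}

\begin{lemma}\label{lem:K}
The function $K$ has the following properties.
\begin{itemize}
\item[1)] It is well defined and continuous. We have $h(x,u)\le\rho$ exactly when $u\le K(x,\rho)$, and $h(x,u)<\rho$ exactly when $u<K(x,\rho)$. In particular, $K(x,h(x,u))=u$.
\item[2)] Let $x(\delta)=x+\delta\xi+o(\delta)$ as $\delta\downarrow0$, and let $C_i$ and $D_i$ be the derivatives of $h_i$ at $(x,u)$ with respect to the state and the input. Then
$$
K(x(\delta),h(x,u))=u+\delta\min_{0\le i\le p}\frac{-C_i\xi}{D_i}+o(\delta).
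$$
\end{itemize}
\end{lemma}

\begin{proof}
The function $M(x,u,\rho)=\max_i(h_i(x,u)-\rho_i)$ is continuous and strictly increasing in $u$. It tends to $\pm\infty$ as $u\to\pm\infty$, by Assumption~\ref{ass:feed} and $h_0=u$. Its unique zero in $u$ is $K(x,\rho)$. The strict signs of $M$ at two inputs on either side of this zero persist under small changes of $(x,\rho)$, which gives continuity. This proves point~1.

Let $\eta^\star$ be the minimum in point~2, and put $\rho=h(x,u)$. For fixed $\eta$,
$$
M(x(\delta),u+\delta\eta,\rho)=\delta\max_i(C_i\xi+D_i\eta)+o(\delta).
$$
For small $\delta>0$, this is negative if $\eta<\eta^\star$ and positive if $\eta>\eta^\star$. Hence $(K(x(\delta),\rho)-u)/\delta\to\eta^\star$.
\end{proof}

\subsection{Recovery from a pulse}

Fix $x_0$ and an input $u$, with states $x_t$ and outputs $y_t$. Let $(A_t,B_t)$, $(C_t,D_t)$ and $(E_t,F_t)$ be the derivatives of $f$, $h$ and $L$ with respect to $(x,u)$ at $(x_t,u_t)$. An input variation $\varepsilon$ produces the state variation
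$$
\xi_0=0,\qquad \xi_{t+1}=A_t\xi_t+B_t\varepsilon_t.
$$

\begin{definition}\label{def:recovery}
A \emph{recovery} for $(u,k)$, where $0\le k\le t_f$, is a variation with $\varepsilon_t=0$ for $t<k$, $\varepsilon_k=1$, and
\begin{equation}\label{eq:recovery}
C_t\xi_t+D_t\varepsilon_t\le0,\qquad k<t\le t_f.
\end{equation}
Its \emph{gain} is $\Gamma(\varepsilon)=\sum_{t=0}^{t_f}(E_t\xi_t+F_t\varepsilon_t)$. The \emph{bang-ride recovery} is the one given by
\begin{equation}\label{eq:brrecovery}
\varepsilon_t=\min_{0\le i\le p}\frac{-C_{i,t}\xi_t}{D_{i,t}},\qquad k<t\le t_f.
\end{equation}
Its gain is called the \emph{pulse gain} and is denoted by $c_k(u)$.
\end{definition}

Condition (\ref{eq:recovery}) involves all outputs, active or not, so the pulse gain does not depend on the limits. Its row $i=0$ says that $\varepsilon_t\le0$ after the pulse. The next lemma carries a recovery over to the nonlinear system.

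\begin{lemma}\label{lem:realize}
Let $\varepsilon$ be a recovery for $(u,k)$. For $\delta>0$, define an input $u^\delta$, with states $x^\delta$ and outputs $y^\delta$, by $u_t^\delta=u_t+\delta\varepsilon_t$ for $t\le k$ and
\begin{equation}\label{eq:realize}
u^\delta_t=\min\{u_t+\delta\varepsilon_t,\,K(x^\delta_t,y_t)\},\qquad t>k.
\end{equation}
Then $y_t^\delta\le y_t$ for all $t\ne k$, and
\begin{equation}\label{eq:expansion}
J(u^\delta)=J(u)+\delta\,\Gamma(\varepsilon)+o(\delta).
\end{equation}
For the bang-ride recovery, the same conclusions hold when (\ref{eq:realize}) is replaced by $u^\delta_t=K(x^\delta_t,y_t)$.
\end{lemma}

\begin{proof}
The output inequalities follow from causality and Lemma~\ref{lem:K}. We show by induction that
$$
x^\delta_t=x_t+\delta\xi_t+o(\delta),\qquad u^\delta_t=u_t+\delta\varepsilon_t+o(\delta).
$$
Both hold for $t\le k$. Suppose that they hold at $t-1\ge k$. The first then holds at $t$ because $f$ is differentiable. Lemma~\ref{lem:K} gives $K(x^\delta_t,y_t)=u_t+\delta\eta_t+o(\delta)$, where $\eta_t$ is the right-hand side of (\ref{eq:brrecovery}). By (\ref{eq:recovery}) we have $\varepsilon_t\le\eta_t$, with equality for the bang-ride recovery. So the second expansion holds at $t$ under either rule. Differentiability of $L$ now gives (\ref{eq:expansion}).
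\end{proof}

\section{EXACT CONDITIONS FOR OPTIMALITY}\label{sec:optimality}

A small example shows what the known conditions miss. Let $L=u$ and $y_{1,t}=u_t+u_{t-2}$, with the two past inputs as states. The output increases with the state, and its impulse response $(1,0,1,0,\dots)$ is not decreasing. Thus neither sufficient condition of~\cite{TDJ} applies. Yet if a feasible input has slack at time $k$, we may add a small $\delta$ to $u_k$ and, if $k+2\le t_f$, subtract $\delta$ from $u_{k+2}$. No later output increases, and the cost does not decrease. We now show that such exchanges are both sufficient and necessary.

\subsection{Nonlinear systems}

Let $\bar r$ be a sequence of limits whose entries may also be $+\infty$. We call $(u,k)$ a \emph{slack pair} for $\bar r$ if the outputs of $u$ satisfy $y_t\le\bar r_t$ for all $t$ and $y_k<\bar r_k$.

\begin{theorem}\label{thm:nonlinear}
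Let Assumptions~\ref{ass:diff} and~\ref{ass:feed} hold, and fix $x_0$, $t_f$ and $\bar r$. The following statements are equivalent.
\begin{itemize}
\item[1)] The bang-ride policy is globally optimal in (\ref{eq:problem}) for every profile $r\le\bar r$.
\item[2)] $c_k(u)\ge0$ for every slack pair $(u,k)$.
\item[3)] Every slack pair has a recovery with non-negative gain.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{1) implies 2).} Let $(u,k)$ be a slack pair, and set
$$
r_k=h(x_k,u_k+\delta),\qquad r_t=y_t\quad(t\ne k).
$$
For small $\delta>0$ we have $r\le\bar r$, and $u$ is feasible for $r$. By Lemma~\ref{lem:K}, the bang-ride input for $r$ equals $u_t$ before time $k$, equals $u_k+\delta$ at time $k$, and follows the feedback $K(\cdot,y_t)$ afterwards. It is therefore the input $u^\delta$ in the last statement of Lemma~\ref{lem:realize}. Its optimality gives
$$
0\le J(u^\delta)-J(u)=\delta c_k(u)+o(\delta),
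$$
so $c_k(u)\ge0$.

\emph{2) implies 3).} Use the bang-ride recovery.

\emph{3) implies 1).} Fix a profile $r\le\bar r$. Call a prefix $(u_0,\dots,u_{k-1})$ feasible if it meets the limits $r_0,\dots,r_{k-1}$. We prove the following claim by backward induction on $k$: among the feasible completions of any feasible prefix of length $k$, the bang-ride completion has the largest cost. The case $k=t_f+1$ is trivial, and the case $k=0$ is statement~1.

Assume the claim for $k+1$, and fix a feasible prefix of length $k$. Let $x_k$ be the state it reaches, and put $a^\star=K(x_k,r_k)$. For $a\le a^\star$, let $w(a)$ be the feasible input that consists of the prefix, the value $a$ at time $k$, and the bang-ride completion. The function $V(a)=J(w(a))$ is continuous by Lemma~\ref{lem:K}.

If $a<a^\star$, then $(w(a),k)$ is a slack pair. Choose a recovery for it with non-negative gain, and let $w^\delta$ be the input constructed in Lemma~\ref{lem:realize}. For $0<\delta\le a^\star-a$, this input is feasible for $r$. It begins with the given prefix, followed by $a+\delta$. The induction hypothesis and (\ref{eq:expansion}) give
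$$
V(a+\delta)\ge J(w^\delta)\ge V(a)+o(\delta).
$$
Hence, for any $\eta>0$, the function $V(a)+\eta a$ takes strictly larger values just to the right of each $a<a^\star$. On a compact interval with right endpoint $a^\star$, it must therefore attain its maximum at $a^\star$. Letting $\eta\downarrow0$ gives $V(a)\le V(a^\star)$ for all $a\le a^\star$.

Any feasible completion of the prefix has $u_k\le a^\star$. By the induction hypothesis, its cost is at most $V(u_k)\le V(a^\star)$. This proves the claim for $k$.
\end{proof}

Backward induction with compensated perturbations is also the method of~\cite{TDJ}. There, the perturbation keeps the active constraints of an optimal trajectory active. Holding all outputs below their previous values makes the condition necessary as well, and it covers simultaneously active constraints.

With a constant $\bar r$, statement~3 is a sufficient condition for the problem of~\cite{TDJ}. With $\bar r=+\infty$, the theorem says that the bang-ride policy is optimal for all profiles exactly when all pulse gains are non-negative. The two simplest recoveries give the following result.

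\begin{corollary}\label{cor:old}
The bang-ride policy is optimal in (\ref{eq:problem}) if one of the following holds along every feasible trajectory.
\begin{itemize}
\item[1)] $A_t,B_t,E_t,F_t\ge0$ and $C_t\le0$ for all $t$.
\item[2)] $\partial y_t/\partial u_k\le\partial y_t/\partial u_{k+1}$ for $0\le k<t\le t_f$, and $\partial J/\partial u_0\ge\dots\ge\partial J/\partial u_{t_f}\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
We verify statement~3 of Theorem~\ref{thm:nonlinear} with $\bar r=r$. In case~1, take $\varepsilon_t=0$ for $t>k$. Then $\xi_t\ge0$, so (\ref{eq:recovery}) holds and $\Gamma(\varepsilon)\ge0$. In case~2, take $\varepsilon_{k+1}=-1$ if $k<t_f$, and $\varepsilon_t=0$ for $t>k+1$. By the chain rule, the left-hand side of (\ref{eq:recovery}) is $\sum_j(\partial y_t/\partial u_j)\varepsilon_j\le0$, and $\Gamma(\varepsilon)=\sum_j(\partial J/\partial u_j)\varepsilon_j\ge0$.
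\end{proof}

Case~1 is the condition of~\cite[Theorem~1]{TDJ} in differential form. Case~2 extends~\cite[Theorem~3]{TDJ} to nonlinear systems.

Longer recoveries are needed when material recirculates. Consider the compartmental network
$$
x_{t+1}=\Phi(x_t+e_1u_t),\qquad y_{1,t}=x_{1,t}+u_t,
$$
with $p=1$ and $L=u$. Here $e_1$ is the first unit vector, and the Jacobian of $\Phi$ is non-negative with column sums at most one. The bang-ride recovery is $\varepsilon_t=-\xi_{1,t}$, which removes whatever returns to the first compartment. Indeed, induction gives $\xi_t\ge0$ and $\xi_t+e_1\varepsilon_t\ge0$. It follows that $\mathbf{1}^\top\xi_{t+1}\le\mathbf{1}^\top\xi_t+\varepsilon_t$. Summing over $t$ yields
$$
c_k(u)\ge\mathbf{1}^\top\xi_{t_f+1}\ge0.
$$
The bang-ride policy is thus optimal for every such network and every profile.

\subsection{Linear systems}

Now let
\begin{equation}\label{eq:linear}
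f=Ax+Bu,\quad h=Cx+Du,\quad L=Ex+Fu.
\end{equation}
The rows of $C$ and $D$ are denoted by $C_i$ and $D_i$, with $C_0=0$ and $D_0=1$. The assumptions reduce to $D>0$. Output $i$ has the impulse response $g_i$, where $g_{i,0}=D_i$ and $g_{i,t}=C_iA^{t-1}B$ for $t\ge1$. The running cost has the step response
$$
s_t=F+\sum_{j=0}^{t-1}EA^jB,
$$
and $J(u)=J(0)+(s*u)_{t_f}$.

The \emph{pulse experiment} starts at rest, applies $u_0=1$, and then runs the bang-ride policy with all limits equal to zero. It generates the input $\pi=(1,-b_1,-b_2,\dots)$, where
\begin{equation}\label{eq:b}
b_t=\max_{0\le i\le p}\frac{g_{i,t}-\sum_{j=1}^{t-1}b_jg_{i,t-j}}{g_{i,0}}.
\end{equation}
The term $i=0$ vanishes, so $b_t\ge0$. The cost accumulated up to time $t$ is
\begin{equation}\label{eq:gamma}
\gamma_t=(s*\pi)_t=s_t-\sum_{j=1}^tb_js_{t-j}.
\end{equation}

\begin{theorem}\label{thm:linear}
For the linear problem (\ref{eq:linear}) with $D>0$ and horizon $t_f$, the following statements are equivalent.
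\begin{itemize}
\item[1)] The bang-ride policy is optimal for every initial state and every profile.
\item[2)] $\gamma_t\ge0$ for $0\le t\le t_f$.
\item[3)] There are $\beta_1,\dots,\beta_{t_f}\ge0$ such that, for all $1\le i\le p$,
\begin{align}
g_{i,t}&\le\sum_{j=1}^t\beta_jg_{i,t-j},&&1\le t\le t_f,\label{eq:average}\\
s_t&\ge\sum_{j=1}^t\beta_js_{t-j},&&0\le t\le t_f.\label{eq:costaverage}
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
For every $u$, the bang-ride recovery for $(u,k)$ is $\pi$ delayed by $k$ steps. Hence $c_k(u)=\gamma_{t_f-k}$, and statement~1 implies statement~2 by Theorem~\ref{thm:nonlinear} with $\bar r=+\infty$. If statement~2 holds, then (\ref{eq:b}) and (\ref{eq:gamma}) give statement~3 with $\beta=b$.

Assume statement~3, and put $\varepsilon_k=1$ and $\varepsilon_{k+j}=-\beta_j$. Row $i=0$ of (\ref{eq:recovery}) holds since $\beta\ge0$, and the other rows are (\ref{eq:average}). The gain is non-negative by (\ref{eq:costaverage}) at $t=t_f-k$. Theorem~\ref{thm:nonlinear} gives statement~1.
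\end{proof}

Thus the policy is optimal in every instance as soon as it does no worse than the zero input throughout one experiment. The test takes $O((p+1)t_f^2)$ arithmetic operations on the step responses. Each of the $(p+1)^{t_f+1}$ sequences of singly active constraints occurs for some profile, and each has its own condition in~\cite[Theorem~2]{TDJ}. Theorem~\ref{thm:linear} shows that these conditions are jointly equivalent to $t_f+1$ scalar inequalities.

Call a linear cost \emph{monotone} if $0\le s_0\le s_1\le\dots\le s_{t_f}$. This holds when $A,B,E,F\ge0$, as in~\cite{TDJ}. For this class of costs, we obtain a condition on the plant alone.

\begin{corollary}\label{cor:monotone}
For a linear plant with $D>0$ and $t_f\ge1$, the following statements are equivalent.
\begin{itemize}
\item[1)] The bang-ride policy is optimal for all initial states, all profiles and all monotone linear costs.
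\item[2)] $b_1+\dots+b_{t_f}\le1$.
\item[3)] Inequalities (\ref{eq:average}) hold for some $\beta\ge0$ with $\beta_1+\dots+\beta_{t_f}\le1$.
\end{itemize}
If they hold, $x_0=0$, and the limits are constant and non-negative, then $u^{br}\ge0$.
\end{corollary}

\begin{proof}
The cost $L=u$ is monotone and has $\gamma_{t_f}=1-\sum_{j\le t_f}b_j$. So statement~1 implies statement~2, which gives statement~3 with $\beta=b$. Under statement~3, every monotone cost satisfies (\ref{eq:costaverage}), and Theorem~\ref{thm:linear} gives statement~1.

For the last claim, let $r_t=\rho\ge0$, and suppose that the bang-ride inputs before time $t$ are non-negative. For $i\ge1$, (\ref{eq:average}) gives
$$
\sum_{j=1}^tg_{i,j}u^{br}_{t-j}\le\sum_{l=1}^t\beta_l\,y^{br}_{i,t-l}\le\rho_i.
$$
Hence $u_t=0$ is feasible, and $u^{br}_t\ge0$.
\end{proof}

\begin{remark}\label{rem:concave}
Concavity of the step responses is (\ref{eq:average}) with $\beta=(1,0,\dots,0)$. The exact condition is strictly weaker. For one output with impulse response $(1,a_1,a_2,0,\dots)$ and $a_1,a_2\ge0$, we get $b_1=a_1$, $b_2=(a_2-a_1^2)^+$, and $b_t=0$ for $t\ge3$. For $t_f\ge2$, the exact condition is
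$$
a_1\le1,\qquad a_2\le1-a_1+a_1^2,
$$
whereas concavity requires $a_2\le a_1\le1$.

Concavity does become necessary in Corollary~\ref{cor:monotone} if one of the outputs is the accumulated input $u_0+\dots+u_t$. Then $b_1\ge1$, so statement~2 forces $b=(1,0,\dots,0)$.
\end{remark}

One experiment also suffices for a whole class of nonlinear output maps. Let $\mathcal{C}$ be a compact set of row vectors that contains $0$. Define $\pi^{\mathcal C}_0=1$, $\xi_1=B$ and, for $t\ge1$,
$$
\pi^{\mathcal C}_t=-\max_{v\in\mathcal C}v\xi_t,\qquad \xi_{t+1}=A\xi_t+B\pi^{\mathcal C}_t.
$$

\begin{corollary}\label{cor:class}
Let $f$ and $L$ be linear. Consider all output maps, with any number of outputs, that satisfy Assumptions~\ref{ass:diff} and~\ref{ass:feed} and have $(\partial h_i/\partial x)/(\partial h_i/\partial u)\in\mathcal C$ everywhere. The bang-ride policy is optimal for all these maps, all initial states and all profiles if and only if $(s*\pi^{\mathcal C})_t\ge0$ for $0\le t\le t_f$.
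\end{corollary}

\begin{proof}
For any such map and any $u$, the sequence $\pi^{\mathcal C}$ delayed by $k$ steps is a recovery for $(u,k)$ with gain $(s*\pi^{\mathcal C})_{t_f-k}$. This gives sufficiency by Theorem~\ref{thm:nonlinear}. For necessity, let $v_t$ attain the maximum at step $t$. The linear outputs $v_1x+u,\dots,v_{t_f}x+u$ belong to the class, and their pulse experiment generates $\pi^{\mathcal C}$ up to time $t_f$. Apply Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Constant limits}

The necessity proofs above use time-varying limits. For linear systems, the initial state can take over their role. We need a state from which the closed loop reproduces the pulse:
\begin{equation}\label{eq:H}
Ax^\sharp+BK(x^\sharp,0)=B\quad\text{for some }x^\sharp\in\mathbb{R}^n.
\end{equation}
This holds if $A$ is invertible and
$$
\kappa=\max_{0\le i\le p}C_iA^{-1}B/D_i<1.
$$
Indeed, $x^\sharp=A^{-1}B/(1-\kappa)$ has $K(x^\sharp,0)=-\kappa/(1-\kappa)$. In particular, (\ref{eq:H}) holds for the Euler or zero-order-hold discretization of any linear plant with positive feedthrough once the sampling time is small, because $A\to I$ and $B\to0$.

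\begin{theorem}\label{thm:constant}
Let the linear problem (\ref{eq:linear}) satisfy $D>0$ and (\ref{eq:H}). Fix any constant limits $r_t=\rho$. The bang-ride policy is optimal for all $x_0\in\mathbb{R}^n$ and all horizons $0,1,\dots,t_f$ if and only if $\gamma_t\ge0$ for $0\le t\le t_f$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:linear}. For necessity, fix a horizon $m\le t_f$. For $\theta\ge0$, let $W_\theta(x,\rho)$ be the cost, from the initial state $x$, of the feasible input that starts with $K(x,\rho)-\theta$ and then follows the bang-ride policy. By hypothesis,
$$
W_0(\lambda x^\sharp,\rho)\ge W_\lambda(\lambda x^\sharp,\rho)\quad\text{for all }\lambda>0.
$$
The problem is linear, and $K$ is continuous and positively homogeneous in $(x,\rho)$. So $W$ is continuous and positively homogeneous in $(\theta,x,\rho)$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives
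$$
W_0(x^\sharp,0)\ge W_1(x^\sharp,0).
$$
By (\ref{eq:H}), the trajectory on the left has $x_1=B$, so its later inputs are $\pi_1,\dots,\pi_m$. The trajectory on the right has $x_1=0$, so its later inputs vanish. Their initial inputs differ by $\pi_0=1$. The difference of the costs is therefore $(s*\pi)_m=\gamma_m$, and $\gamma_m\ge0$.
\end{proof}

\begin{remark}\label{rem:realization}
Condition (\ref{eq:H}) cannot simply be omitted. For $A=0$, $B=1$, $h_1=2x+u$, $L=u$ and $\rho=0$, the policy is optimal from every $x_0$, although $\gamma_1=-1$. However, one extra state always enforces it. Take
$$
x_{t+1}=Ax_t+B\zeta_t+Bu_t,\qquad \zeta_{t+1}=0,
$$
and use $(x,\zeta)=(0,1)$ as $x^\sharp$. This preserves $g$, $s$ and non-negativity of the matrices. Consequently, even for constant limits, no weaker condition on the step responses alone can guarantee optimality for all initial states and all horizons up to $t_f$.
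\end{remark}

A plant that fails the test may still be operated optimally from some initial states. Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient exact test for prescribed sets of initial states.

\begin{proposition}\label{prop:hard}
It is coNP-hard to decide whether the bang-ride policy is optimal for all $x_0$ in a given box, whose sides may have length zero. This holds for linear problems with $A,B\ge0$, $p=2$, $L=u$, zero limits, and $t_f$ given in unary.
\end{proposition}

\begin{proof}
Deciding whether a graph with $\nu$ vertices and $m\ge1$ edges has a cut with more than $\theta$ edges is NP-complete~\cite{GJS}. Put $t_f=2m+1$. For $a\in[0,1]^\nu$, let $z_0=z_{t_f}=0$, and let $z_{2e-1}=-z_{2e}=a_i-a_j$ when edge $e$ joins $i$ and $j$. Let $o_t=t_f$ for $t<t_f$ and $o_{t_f}=\theta$. With $u_t=0$ for $t<0$, define
\begin{align*}
y_{1,t}&=u_t+z_t,\\
y_{2,t}&=u_t-\sum_{j=1}^{t_f-1}u_{t-j}+2u_{t-t_f}-o_t.
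\end{align*}
This plant has a realization of polynomial size in which $A$ and $B$ have entries $0$ and $1$. One shift register stores past inputs, and another is initialized with $o$. The signal $z$ is the difference of the outputs of two initially empty registers, which are loaded at time $1$ from $\nu$ states holding $a$. The initial state ranges over a box as $a$ varies.

Every feasible input satisfies $u_t\le-z_t^+$. The bang-ride input attains this bound for $t<t_f$, where $y_{2,t}\le m-t_f<0$. At the final time it equals $\min\{0,\theta-N(a)\}$, where
$$
N(a)=\sum_tz_t^+=\sum_{\text{edges }\{i,j\}}|a_i-a_j|.
$$
If $N(a)\le\theta$, all the bounds are attained and the policy is optimal. If $N(a)>\theta$, we can lower $u_0$ by a small $\delta$ and raise $u_{t_f}$ by $2\delta$, which is feasible and increases the cost. The convex function $N$ attains its maximum at a vertex of $[0,1]^\nu$, where it counts the edges of a cut. So the policy is optimal on the whole box exactly when no cut has more than $\theta$ edges.
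\end{proof}

\section{SUBOPTIMAL SELECTOR CONTROL}\label{sec:failure}

The pulse experiment remains informative when the test fails. For a linear plant, let $\varphi$ be the convolution inverse of $\pi$. It satisfies
$$
\varphi_0=1,\qquad \varphi_t=\sum_{j=1}^tb_j\varphi_{t-j}\ge0.
$$
The bang-ride policy always maximizes the input filtered by $\varphi$, at all times simultaneously.

\begin{proposition}\label{prop:loss}
Consider the linear problem (\ref{eq:linear}) with $D>0$, any initial state and any profile. Every feasible $u$ satisfies $\varphi*u\le\varphi*u^{br}$. If also $u\ge0$, then
\begin{equation}\label{eq:loss}
J(u)-J(u^{br})\le\sum_{t=0}^{t_f}(-\gamma_{t_f-t})^+(\varphi*u^{br})_t.
\end{equation}
\end{proposition}

\begin{proof}
Put $d=\varphi*(u^{br}-u)$, so that $u^{br}-u=\pi*d$. Suppose that $d_0,\dots,d_{t-1}\ge0$, and let constraint $i$ be active at time $t$ under $u^{br}$. By (\ref{eq:b}), $(g_i*\pi)_j\le0$ for $j\ge1$. Therefore
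\begin{align*}
0\le y^{br}_{i,t}-y_{i,t}&=D_id_t+\sum_{j=1}^t(g_i*\pi)_jd_{t-j}\\
&\le D_id_t.
\end{align*}
By induction, $d\ge0$. Moreover,
$$
J(u^{br})-J(u)=(s*\pi*d)_{t_f}=\sum_{t=0}^{t_f}\gamma_{t_f-t}d_t.
$$
If $u\ge0$, then $d\le\varphi*u^{br}$, and (\ref{eq:loss}) follows.
\end{proof}

For every problem that fails the test, the bound is attained with a positive loss. If $\gamma_{t_f-k}<0$, take $x_0=0$, $r_k=D$, and $r_t=0$ otherwise. Then $u^{br}$ is $\pi$ delayed by $k$ steps, and $u=0$ gives equality in (\ref{eq:loss}).

One may ask whether another controller could be optimal for all profiles when the selector is not. Call a controller \emph{causal} if $u_t$ is a function of $r_0,\dots,r_t$. It may know the model, the initial state and the horizon. The next result applies to nonlinear systems too.

\begin{proposition}\label{prop:causal}
Fix $x_0$ and $t_f$, and let $J$ be strictly increasing in each $u_t$. There is a causal controller that is optimal in (\ref{eq:problem}) for every profile if and only if $c_k(u)\ge0$ for all $u$ and $k$.
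\end{proposition}

\begin{proof}
By Theorem~\ref{thm:nonlinear}, it suffices to show that such a controller is the bang-ride policy. Suppose that the two agree before time $k$ for all profiles. Given $r$, let $\hat u=(u^{br}_0,\dots,u^{br}_k,0,\dots,0)$, with outputs $\hat y$. Put $r'_t=r_t$ for $t\le k$ and $r'_t=\hat y_t$ for $t>k$.

Let $u$ be the input of the controller under $r'$. It agrees with $\hat u$ before time $k$, and feasibility gives $u_t\le\hat u_t$ for $t\ge k$. Since $\hat u$ is feasible for $r'$ and $J$ is strictly increasing, optimality forces $u=\hat u$. By causality, the controller also applies $u^{br}_k$ at time $k$ under $r$. Induction on $k$ completes the proof.
\end{proof}

\section{APPLICATION TO FAST CHARGING}\label{sec:application}

Constant-current constant-voltage charging is a bang-ride policy. Optimality of bang-ride charging has been established for particular single-particle models~\cite{Park}, for models with linear outputs and concave step responses~\cite{TDJ}, and for linear diffusion with a bound on the surface concentration~\cite{MM}. We consider two problems with nonlinear constraints that increase with the state. In both, $u$ is the charging current and $L=u$, so that $J$ is proportional to the delivered charge.

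\subsection{Nonlinear voltage and plating limits}

For small sampling times, the discretized single-particle and equivalent-circuit models in~\cite{TDJ} have the form $x_{t+1}=Ax_t+Bu_t$, where $A$ is diagonal with entries in $(0,1]$ and $B\ge0$. We allow nonlinear outputs, such as a terminal voltage with a nonlinear open-circuit potential, or a plating limit that depends on the current and the surface concentration~\cite{DCHCG}.

\begin{proposition}\label{prop:cell}
For these dynamics, let $t_f\ge1$, and let $h$ satisfy Assumptions~\ref{ass:diff} and~\ref{ass:feed} and be increasing in $x$. The bang-ride policy maximizes the delivered charge for all initial states and all profiles if and only if
\begin{equation}\label{eq:cell}
\frac{\partial h_i}{\partial x}B\le\frac{\partial h_i}{\partial u}\quad\text{everywhere, for all }i.
\end{equation}
\end{proposition}

\begin{proof}
Assume (\ref{eq:cell}). For $k<t_f$, take $\varepsilon_k=1$, $\varepsilon_{k+1}=-1$, and zero elsewhere. Then $\xi_{k+1}=B$, so (\ref{eq:recovery}) at time $k+1$ follows from (\ref{eq:cell}). At later times, $\xi_t=A^{t-k-2}(A-I)B\le0$ and $C_t\ge0$, so (\ref{eq:recovery}) holds again. The gain is zero. Since also $c_{t_f}(u)=1$, Theorem~\ref{thm:nonlinear} gives optimality.

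Conversely, Theorem~\ref{thm:nonlinear} requires
$$
c_{t_f-1}(u)=1-\max_i C_{i,t_f}B/D_{i,t_f}\ge0.
$$
As $A$ is invertible, $(x_{t_f},u_{t_f})$ can be any point, which gives (\ref{eq:cell}).
\end{proof}

\subsection{Current derating from a filtered charge}

Suppose that a battery management system lowers the current limit as a low-pass filtered value $w$ of the charge $q$ grows. In units where the sampling time is one,
\begin{equation}\label{eq:lag}
\begin{aligned}
q_{t+1}&=q_t+u_t,\\
w_{t+1}&=\alpha w_t+(1-\alpha)q_t,\\
y_{1,t}&=u_t+\psi(w_t),
\end{aligned}
\end{equation}
where $p=1$, $0<\alpha<1$, and $\psi$ is differentiable. For $\psi(w)=\mu w$ with $\mu>0$, the impulse response is $\mu(1-\alpha^{t-1})$ for $t\ge1$. The step response is then convex after the first sample, and the output increases with the state. Neither sufficient condition of~\cite{TDJ} applies when $t_f\ge2$.

\begin{proposition}\label{prop:lag}
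If $0\le\psi'\le(1-\alpha)/4$, the bang-ride policy maximizes the delivered charge in (\ref{eq:lag}) for all horizons, initial states and profiles. If $\psi(w)=\mu w$ with $\mu>(1-\alpha)/4$, then for any constant limits it is suboptimal for some horizon and some initial state in $\mathbb{R}^2$.
\end{proposition}

\begin{proof}
Consider the pulse experiment for $\psi(w)=\mu w$ with $\mu>0$. It has $(q_1,w_1)=(1,0)$, $\pi_t=-\mu w_t^+$ for $t\ge1$, and $\gamma_t=q_{t+1}$. As long as $q$ has stayed non-negative, so has $w$. Up to and including the first negative value of $q$, the experiment therefore follows
$$
\begin{bmatrix}q_{t+1}\\w_{t+1}\end{bmatrix}=
\begin{bmatrix}1&-\mu\\1-\alpha&\alpha\end{bmatrix}
\begin{bmatrix}q_t\\w_t\end{bmatrix}.
$$
The matrix has trace $1+\alpha$ and positive determinant. The discriminant of its characteristic polynomial is $(1-\alpha)(1-\alpha-4\mu)$.

For $\mu=(1-\alpha)/4$, it has the double eigenvalue $\lambda=(1+\alpha)/2\in(0,1)$. Since $q_1=q_2=1$, the linear recursion gives
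$$
q_{t+1}-\lambda q_t=\lambda^{t-1}(1-\lambda)>0.
$$
Hence $q_t>0$ for all $t\ge1$. This experiment coincides with the one for $\mathcal C=\{(0,v)\mid0\le v\le\mu\}$, so Corollary~\ref{cor:class} proves the first claim.

For $\mu>(1-\alpha)/4$, the eigenvalues are $\sigma e^{\pm\mathrm{i}\omega}$ with $\sigma>0$ and $0<\omega<\pi$. The linear recursion gives $q_t=R\sigma^t\cos(\omega t+\omega_0)$ with $R>0$, which is negative for some $t$. The test thus fails at some horizon. Finally, $A$ is invertible and $C_1A^{-1}B=-\mu(1-\alpha)/\alpha<0$, so (\ref{eq:H}) holds. Theorem~\ref{thm:constant} proves the second claim.
\end{proof}

\section{CONCLUSIONS}\label{sec:conclusions}

For discrete-time, single-input systems satisfying Assumptions~\ref{ass:diff} and~\ref{ass:feed}, the bang-ride policy is optimal under all limit profiles exactly when recovery from a pulse never lowers the cost to first order. For linear problems, this is one experiment. It replaces concavity of the step response by an exact condition, which is also necessary under constant limits when (\ref{eq:H}) holds and all initial states and shorter horizons are admitted. For general nonlinear dynamics, the test ranges over trajectories, and it is sufficient but not necessary for a single instance. Continuous-time and multi-input versions are not treated here.

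\end{document}
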